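# Randomized and Preemptive Multiprocessor Scheduling with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line scheduling on $m$ identical machines where a job may be rejected at a penalty, and the cost is the makespan plus the penalties paid. Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie proved that the optimal deterministic competitive ratio for arbitrary $m$ is $1+\phi\approx2.618$. They asked whether randomization helps for arbitrary $m$, with or without preemption. We show that it does in both cases, against an oblivious adversary.

The main result is a randomized non-preemptive algorithm with competitive ratio below $1/(1-\Omega)\approx2.3102$ for every $m$, where $\Omega e^{\Omega}=1$. We prove that no smaller constant is achievable for all $m$. For three and four machines the algorithm has ratios at most $1.792$ and $1.912$.

With preemption we obtain, for every $m$, a randomized $2.005$-competitive algorithm and a deterministic $2.339$-competitive algorithm. For sufficiently large $m$ we prove corresponding lower bounds of $1.865$ and $2.182$.

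## 1 Introduction

In *Multiprocessor Scheduling with Rejection* (MSR), jobs are presented one at a time to a scheduler with $m$ identical machines. Each job has a processing time and a penalty. Before it sees the next job, the scheduler must either assign the current job to a machine or pay its penalty. Both decisions are final. The cost is the makespan of the accepted jobs plus the total penalty of the others.

The problem is due to Bartal et al. [2]. Their main theorem gives a deterministic $(1+\phi)$-competitive algorithm, where $\phi$ is the golden ratio, and they show that no deterministic algorithm does better for all $m$. An improvement for arbitrary $m$ must therefore use an additional resource. The two proposed in [2, Section 6] are randomization and preemption.

Seiden [10] gave randomized algorithms with ratios $3/2$, $1.836$ and $2.055$ for $m=2,3,4$. A second algorithm of his beats that of [2] for $5\le m\le1000$, and he conjectured that it does so for all $m$. For deterministic preemptive scheduling on arbitrarily many machines he proved an upper bound of $2.388$ and a lower bound of $2.124$ [11]. Baba et al. [1] recently studied MSR with predictions. They report that Yang and Tan have settled the deterministic case of three machines and improved several other small cases, and that the asymptotic ratio has not changed since [2].

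Our main result determines the optimal randomized competitive ratio for an arbitrary number of machines. It is
$$\frac1{1-\Omega}\approx2.3102,\qquad\text{where }\Omega e^{\Omega}=1 .$$
The algorithm draws a single random number before the first job arrives, and it uses list scheduling [5] for the accepted jobs. The lower bound applies to all randomized non-preemptive algorithms, including those designed for one particular large $m$.

For fixed $m\ge2$ the algorithm has ratio at most
$$c_m=\frac{m-1+\Omega}{(1-\Omega)(m-1)+\Omega}.$$
In particular $c_3<1.792$ and $c_4<1.912$. These values improve on [10], and they lie below the deterministic lower bounds $1.839$ and $1.927$ of [2]. For $m=2$ Seiden's optimal ratio $3/2$ is better than ours.

Next we allow preemption. For every $m$ we give a deterministic $2.339$-competitive algorithm and a randomized $2.005$-competitive algorithm. For sufficiently large $m$ we raise the deterministic lower bound to $2.182$ and prove a randomized lower bound of $1.865$. These bounds are not tight, but they show that randomization helps in the preemptive model too.

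Several of our tools come from earlier work. Rejecting the jobs whose penalty does not exceed their load is an idea of [2], as is the use of blocks of growing size in the lower bound. For the other jobs we imitate the optimal solution of an auxiliary problem on the input seen so far. This is the principle of the Copycat algorithm of Elmachtoub and Levi [4], which also underlies Lemma 1(b). Averaging deterministic rules with an exponential density goes back to ski rental [7] and TCP acknowledgment [6]; truncated versions of this density appear in [9]. A submodular generalization of ski rental related to our auxiliary problem is treated by Wang and Wong [12]. The preemptive results build on the algorithm and the lower bound of Chen, van Vliet and Woeginger [3] for scheduling without rejection.

Section 3 presents the non-preemptive algorithm and Section 4 the matching lower bound. Section 5 deals with preemption.

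## 2 Notation

We follow [2]. The set of jobs is $J$, and job $j$ is a pair $(p_j,w_j)$ with processing time $p_j>0$ and penalty $w_j\ge0$. Its *load* is $p_j/m$. For $X\subseteq J$ let $W(X)=\sum_{j\in X}w_j$ and $M(X)=\sum_{j\in X}p_j/m$. Let $B=\{j\mid w_j\le p_j/m\}$. We assume $m\ge2$, since on one machine it is optimal to reject exactly $B$.

For an on-line algorithm, $A$ is the set of accepted jobs, $T$ is the largest processing time in $A$ (zero if $A=\emptyset$), and $Z^{ON}$ is the cost. We fix an optimal solution with accepted set $A^*$, rejected set $R^*$ and makespan $C^*$, so that $Z^{OPT}=C^*+W(R^*)$. With or without preemption,
$$M(A^*)\le C^*,\qquad\text{and every job with }p_j>C^*\text{ belongs to }R^*. \tag{1}$$
An algorithm is *$c$-competitive* if $E[Z^{ON}]\le c\,Z^{OPT}$ for every input sequence. The sequence is fixed independently of the random choices; that is, the adversary is oblivious.

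List scheduling puts each job on a least loaded machine. Its makespan is at most [5]
$$M(A)+\Big(1-\frac1m\Big)T. \tag{2}$$

The constant $\Omega\approx0.567143$ satisfies $e^{-\Omega}=\Omega$. For $c>1$ we write
$$\tau(c)=\ln\frac c{c-1}.$$
The function $c\,\tau(c)$ is decreasing, because its derivative is $\ln(1+\frac1{c-1})-\frac1{c-1}<0$. Also $\tau(1/(1-\Omega))=\Omega$. Hence
$$c\ge1+c\,\tau(c)\quad\text{if and only if}\quad c\ge\frac1{1-\Omega}. \tag{3}$$

## 3 Randomized on-line scheduling with rejections

We first describe a deterministic rejection rule that depends on a parameter $\theta$. We then choose $\theta$ at random and combine the rule with list scheduling. The same rule is used again in Section 5.

### 3.1 A threshold rule

The rule receives a sequence of jobs $1,\dots,n$ with processing times $p_j$ and *weights* $u_j\ge0$. Let $U(X)$ be the total weight of a set $X$. Let $U_j(x)$ be the total weight of those among the first $j$ jobs whose processing time exceeds $x$. For a *price* $\theta>0$ define
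$$f_j(x)=\theta x+U_j(x),\qquad g_j(\theta)=\min_{x\ge0}f_j(x).$$
Thus one buys a threshold $x$ at price $\theta$ per unit and pays the weights of all longer jobs. The minimum is attained, and only at points of $\{0,p_1,\dots,p_j\}$. Let $t_j(\theta)$ be the largest minimizer. We write $g=g_n$ and $t=t_n$.

**Rule TH($\theta$)** (THRESHOLD($\theta$))

Accept job $j$ if $p_j\le t_j(\theta)$, and reject it otherwise.

Note that $t_j(\theta)$ depends only on the first $j$ jobs, so the rule is on-line.

**Lemma 1** *Let $Q$ be the set of jobs rejected by* TH($\theta$).

*(a) Every accepted job has processing time at most $t(\theta)$.*

*(b) $U(Q)\le g(\theta)$.*

*(c) $u_j\le\theta p_j$ for every $j\in Q$.*

*(d) The function $g$, extended by $g(0)=0$, is continuous and piecewise linear, and $g'(\theta)=t(\theta)$ for all but finitely many $\theta>0$.*

**Proof.** We omit the argument $\theta$ where it is fixed.

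(a) It suffices to show $t_j\ge t_{j-1}$. For $x<t_{j-1}$ we have $f_{j-1}(x)\ge f_{j-1}(t_{j-1})$. Job $j$ adds at least as much to the left side as to the right side, so $f_j(x)\ge f_j(t_{j-1})$. Hence the largest minimizer of $f_j$ is not smaller than $t_{j-1}$.

(b) We have $g_0=0$ and $g_j\ge g_{j-1}$ for all $j$. If $j\in Q$, then $g_j=f_{j-1}(t_j)+u_j\ge g_{j-1}+u_j$. Summing over $j$ gives the claim.

(c) If $j\in Q$, then $t_j<p_j$. The inequality $f_j(t_j)\le f_j(p_j)$ gives $u_j\le U_j(t_j)-U_j(p_j)\le\theta(p_j-t_j)\le\theta p_j$.

(d) The function $g$ is the minimum of the linear functions $\theta\mapsto\theta x+U_n(x)$, for $x\in\{0,p_1,\dots,p_n\}$. Their slopes are distinct, and the one of largest slope vanishes at $0$. Except at finitely many $\theta$, only one of them attains the minimum, and its slope is $t(\theta)$. □

So the weight rejected by the rule is bounded by $g$, and the longest accepted job is bounded by the derivative of $g$. After multiplication by a suitable exponential density, a combination of these two bounds becomes an exact derivative.

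### 3.2 Arbitrary number of machines

For given $m$ define
$$\omega=\frac{\Omega(m-1)}{m-1+\Omega},\qquad c=\frac1{1-\omega},\qquad\delta=\frac\omega m,\qquad h=1-\frac1m-\delta>0.$$
Then $c$ is the number $c_m$ of the introduction. From $1/\omega=1/\Omega+1/(m-1)$ we obtain
$$\frac{\omega-\delta}h=\Omega,\qquad\frac{(\Omega-\omega)(m-1)}\omega=\Omega. \tag{4}$$

**Algorithm RT** (RANDOM-THRESHOLD)

(i) At the start, choose $\theta\in[\delta,\omega]$ so that $\Pr[\theta\le x]=c\,(e^{(x-\omega)/h}-\omega)$ for $\delta\le x\le\omega$.

(ii) Reject every job in $B$.

(iii) Pass every other job to TH($\theta$), with weight $u_j=w_j-p_j/(cm)$. If the rule accepts the job, put it on a least loaded machine. Otherwise reject it.

The function in Step (i) is increasing and equals $1$ at $\omega$. By (4), the distribution has an atom of mass $c(\Omega-\omega)>0$ at $\delta$. On $(\delta,\omega]$ it has density $(c/h)e^{(x-\omega)/h}$.

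**Theorem 2** *For every $m\ge2$, the algorithm* RT *is $c_m$-competitive.*

**Proof.** The functions $g$ and $t$ refer to the jobs of $J-B$, a sequence that does not depend on $\theta$. For $j\notin B$ put $v_j=w_j-p_j/m>0$. Since $1/c=1-\omega$, we have $u_j=v_j+\delta p_j$. Let $V(X)=\sum_{j\in X}v_j$.

First fix $\theta$, and let $Q$ be the set rejected in Step (iii). Then $W(Q)=M(Q)+V(Q)$ and $A\cup Q=J-B$. By (2) and Lemma 1(a),
$$Z^{ON}\le W(B)+M(J-B)+\Big(1-\frac1m\Big)t(\theta)+V(Q). \tag{5}$$

Let $L$ consist of the jobs of $J-B$ with $p_j>t(\theta)$. By Lemma 1(a), $L\subseteq Q$. Put $S=Q-L$. Since $g(\theta)=\theta t(\theta)+U(L)$, Lemma 1(b) gives $U(S)\le\theta t(\theta)$. By Lemma 1(c), each $j\in S$ satisfies $v_j=u_j-\delta p_j\le(1-\delta/\theta)u_j$. As $\theta\ge\delta$, it follows that
$$V(Q)\le(\theta-\delta)t(\theta)+U(L)=g(\theta)-\delta t(\theta).$$
Substituting in (5), we get
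$$Z^{ON}\le W(B)+M(J-B)+g(\theta)+h\,t(\theta). \tag{6}$$

Now we average over $\theta$. Every job of $J-B$ has $u_j>\delta p_j$. Hence for $\theta=\delta$ the set $Q$ is empty by Lemma 1(c), and $g(\delta)=\delta t(\delta)$. Using (4), the atom contributes to $E[g(\theta)+h\,t(\theta)]$ the amount
$$c(\Omega-\omega)\,\frac{\delta+h}\delta\,g(\delta)=c(\Omega-\omega)\,\frac{m-1}\omega\,g(\delta)=c\,\Omega\,g(\delta).$$
By Lemma 1(d) and (4), the continuous part contributes
$$\int_\delta^\omega\frac ch\,e^{(x-\omega)/h}\big(g(x)+hg'(x)\big)\,dx=c\Big[e^{(x-\omega)/h}g(x)\Big]_\delta^\omega=c\,g(\omega)-c\,\Omega\,g(\delta).$$
The two contributions add up to $c\,g(\omega)$. Taking the threshold $C^*$ in the definition of $g$ and using (1), we have $g(\omega)\le\omega C^*+U(R^*-B)$. Therefore (6) yields
$$E[Z^{ON}]\le c\,\omega C^*+\big(W(B)+M(J-B)+c\,U(R^*-B)\big).$$

Consider what each job contributes to the expression in parentheses. A job of $A^*$ contributes $\min\{w_j,p_j/m\}\le p_j/m$. A job of $R^*\cap B$ contributes $w_j$. A job of $R^*-B$ contributes $p_j/m+cu_j=cw_j$. Thus, by (1) and the identity $1+c\omega=c$,
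$$E[Z^{ON}]\le c\,\omega C^*+M(A^*)+c\,W(R^*)\le c\,C^*+c\,W(R^*)=c\,Z^{OPT}.\qquad\square$$

Since $\omega<\Omega$ for every $m$, we obtain the upper bound of the main result.

**Theorem 3** *The algorithm* RT *is $1/(1-\Omega)$-competitive for every $m\ge2$.*

## 4 Lower bounds for randomized algorithms

Our sequences begin with a ski rental instance, which forces the algorithm to pay penalties. We analyze this part first, in a form that also serves in Section 5. We then extend the sequence so that the algorithm pays an additional amount close to $2$ while the optimum stays close to $1$.

### 4.1 The opening block

The *opening block* consists of $N\ge3$ jobs $(1,1/N)$. Let $Y$ be the expected penalty that the algorithm pays on them.

**Lemma 4** *Consider a $c$-competitive algorithm on any number of machines, preemptive or not, with $1.6\le c\le3$. Then $Y\ge c\,\tau(c)-1-O(1/N)$. If the algorithm is deterministic and $c\ge2$, then $Y\ge1/(c-1)-O(1/N)$. The implied constants are absolute.*

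**Proof.** Let $x_k$ be the probability that at least one of the first $k$ jobs is accepted, and let $y_k=\frac1N\sum_{i\le k}(1-x_i)$. The expected penalty on the first $k$ jobs is at least $y_k$, and the expected makespan is at least $x_k$. Rejecting all $k$ jobs costs $k/N$. Hence $x_k\le z_k$, where $z_k=ck/N-y_k$. Therefore
$$z_k-z_{k-1}=\frac{c-1+x_k}N\le\frac{c-1+z_k}N.$$
Since $z_0=0$, induction gives $c-1+z_k\le(c-1)(1-1/N)^{-k}$. For $c\ge1.6$ we have $\tau(c)<1$, so we may take $k=\lfloor\tau(c)N\rfloor$. Then $z_k\le(c-1)(e^{\tau(c)}-1)+O(1/N)=1+O(1/N)$. The first claim follows from $Y\ge y_k=ck/N-z_k$.

If a deterministic algorithm rejects the whole block, then $Y=1\ge1/(c-1)$. Otherwise let $k$ be the first job it accepts. Then $1+(k-1)/N\le ck/N$, and so $Y\ge(k-1)/N\ge(1-c/N)/(c-1)$. □

### 4.2 Arbitrary number of machines

The deterministic lower bound in [2] counts the accepted jobs and then supplies just enough further jobs to force makespan $2$. An oblivious adversary does not know this count. We therefore find a block that is almost entirely accepted with high probability, and we leave a margin for the exceptions.

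**Theorem 5** *For every $c<1/(1-\Omega)$ and all sufficiently large $m$, no randomized non-preemptive on-line algorithm is $c$-competitive on $m$ machines.*

**Proof.** We may assume $c\ge2$. Let $N$ be a large integer depending only on $c$, and let $m\ge2N^{N^2+1}$. Suppose that some algorithm is $c$-competitive on $m$ machines. All jobs in the proof have processing time $1$.

For $i=0,1,\dots,N^2$, let block $i$ consist of $N^{i+1}$ jobs with penalty $1/N^{i+1}$ each. Block $0$ is the opening block. Present all blocks in this order. There are at most $m$ jobs, so the optimal cost is at most $1$ and the expected penalty of the algorithm is at most $c$. Hence there is an index $\ell\ge1$ such that the expected penalty on block $\ell$ is at most $c/N^2$. This index depends on the algorithm but not on its random choices.

Put $r=N^\ell$, so that block $\ell$ has $Nr$ jobs. Let $X$ be the number of them that are rejected. Then $E[X]\le cr/N$, and Markov's inequality gives
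$$\Pr[X\ge r]\le c/N.$$

Now consider the sequence formed by blocks $0,\dots,\ell$ followed by $m-Nr+r$ *final* jobs with penalty $2$. The behavior of the algorithm on the blocks has the same distribution as before.

Suppose that $X<r$. If the algorithm rejects a final job, it pays $2$ for that job. If it accepts all final jobs, it has accepted at least $(Nr-r+1)+(m-Nr+r)=m+1$ jobs, and its makespan is at least $2$. In both cases this amount comes on top of the penalties for the opening block. By Lemma 4,
$$E[Z^{ON}]\ge Y+2\Big(1-\frac cN\Big)\ge1+c\,\tau(c)-O(1/N).$$

The number of jobs before block $\ell$ is $n_0=N+\dots+N^\ell\le2r$, and the whole sequence has $m+n_0+r$ jobs. An off-line solution can reject $n_0+r\le3r\le Nr$ jobs of block $\ell$ and run the other $m$ jobs in parallel. Hence $Z^{OPT}\le1+3/N$.

It follows that $c\ge1+c\,\tau(c)-O(1/N)$. For sufficiently large $N$ this contradicts (3). □

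Theorems 3 and 5 together give the main result.

**Corollary 6** *The optimal randomized competitive ratio of non-preemptive MSR on $m$ machines is below $1/(1-\Omega)$ for every $m$, and it tends to $1/(1-\Omega)$ as $m\to\infty$.*

## 5 Preemptive scheduling with rejection

In this section an accepted job may be split into pieces, which run on any machines during disjoint time intervals. All pieces must be placed when the job arrives. The off-line solution may preempt as well. The optimal makespan for a set of jobs is then the maximum of their total load and their largest processing time [8].

### 5.1 Scheduling the accepted jobs

We need a replacement for (2) in which the load and the longest job can be traded against each other. We obtain it by extending the method of [3], which keeps the machines deliberately unbalanced, to an arbitrary concave profile.

**Lemma 7** *Let $\chi:[0,1]\to[0,1]$ be increasing, concave and continuously differentiable, with $\chi(0)=0$ and $\chi(1)=1$. For every $m$ there is a deterministic on-line preemptive algorithm that schedules any sequence of jobs $A$ with makespan at most*
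$$F=\max_{0\le s\le1}\big(\chi'(s)M(A)+\chi(s)T\big).$$

**Proof.** Write $\chi_i=\chi(i/m)$, and let $P$ be the total processing time so far. We maintain that machine $i$ is busy exactly during $[0,L_i)$, that $F\ge L_1\ge\dots\ge L_m$, and that
$$H_i:=L_1+\dots+L_i\ge\chi_iP\qquad(0\le i\le m).$$

Suppose a job of length $p$ arrives. Put $P'=P+p$, and let $F'\ge F$ be the new value of the bound. Concavity gives $\chi'((i-1)/m)\ge m(\chi_i-\chi_{i-1})$. Hence, for $1\le i\le m$,
$$F'\ge(\chi_i-\chi_{i-1})P'+\chi_{i-1}p=\chi_iP'-\chi_{i-1}P\ge\chi_iP'-H_{i-1}. \tag{7}$$

Set $L_0=F'$. The intervals $[L_i,L_{i-1})$ are pairwise disjoint, and machine $i$ is free during the $i$-th one. We fill them with the new job in the order $i=1,2,\dots$, each from its left end, until the job is complete. For $i=m$, inequality (7) reads $F'-L_m\ge p$, so the job fits.

The new busy time of machine $i$ lies between $L_i$ and $L_{i-1}$. Thus the order of the machines is preserved and the makespan is at most $F'$. The first $i$ machines receive $\min\{p,F'-L_i\}$ units of the job. The new value of $H_i$ is therefore $\min\{H_i+p,\;F'+H_{i-1}\}$. By the invariant and (7), both terms are at least $\chi_iP'$. □

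### 5.2 The algorithms

For a target ratio $c$ with $2\le c\le e$, let
$$\lambda=\frac1{2c-1-c\ln c},\qquad\psi(y)=\min\{c\lambda,\;\lambda+1-y\}\quad(0\le y\le1).$$
The two terms of the minimum are equal at $y_0=1-(c-1)\lambda$, which lies in $[0,1)$. We have
$$\int_0^1\frac{dy}{\psi(y)}=\frac{y_0}{c\lambda}+\ln c=1.$$
Let $\chi$ be the inverse of the function $y\mapsto\int_0^y dz/\psi(z)$. Then $\chi(0)=0$, $\chi(1)=1$ and $\chi'=\psi(\chi)$. Since $\psi$ is positive, continuous and non-increasing, $\chi$ satisfies the assumptions of Lemma 7. Moreover,
$$\chi'(s)\le c\lambda,\qquad\chi'(s)\le\lambda+1-\chi(s). \tag{8}$$

**Algorithm PT($c$)** (PREEMPTIVE-THRESHOLD($c$))

(i) In the *deterministic* version, let $\beta=1/(c-1)$ and $\theta=\beta$. In the *randomized* version, let $\beta=\tau(c)$ and choose $\theta\in(0,\beta]$ with density $(c-1)e^\theta$.

(ii) Reject every job in $B_\lambda=\{j\mid w_j\le\lambda p_j/m\}$.

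(iii) Pass every other job to TH($\theta$), with weight $u_j=w_j-\lambda p_j/m$. If the rule accepts the job, schedule it by Lemma 7 with the profile $\chi$. Otherwise reject it.

**Theorem 8** *Let $2\le c\le e$. If $\lambda+c\beta\le c$, then the corresponding version of* PT($c$) *is $c$-competitive for every $m$.*

**Proof.** By (8) and (1), for every $s\in[0,1]$,
$$\chi'(s)M(A)+\chi(s)T\le\lambda M(A\cap A^*)+c\lambda M(A\cap R^*)+(1-\chi(s))C^*+\chi(s)T.$$
So the makespan is at most $\lambda M(A\cap A^*)+c\lambda M(A\cap R^*)+\max\{C^*,T\}$.

Let $Q$ be the set rejected in Step (iii). The total penalty is $W(B_\lambda)+\lambda M(Q)+U(Q)$, and $W(B_\lambda\cap A^*)\le\lambda M(B_\lambda\cap A^*)$. Adding the makespan and the penalty, we get
$$Z^{ON}\le\lambda M(A^*)+W(R^*\cap B_\lambda)+c\lambda M(R^*-B_\lambda)+\big(\max\{C^*,T\}+U(Q)\big). \tag{9}$$

To bound the last term, append to the input of the rule a fictitious job with processing time $C^*$ and weight greater than $\beta C^*$. (If $C^*=0$, append nothing.) This changes no decision on a real job. By Lemma 1(c), the fictitious job is accepted for every $\theta\le\beta$. Let $g$ and $t$ refer to the extended input. Lemma 1(a) and (b) give
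$$\max\{C^*,T\}+U(Q)\le t(\theta)+g(\theta).$$

In the deterministic version, $t(\beta)\le g(\beta)/\beta$, so the right side is at most $(1+1/\beta)g(\beta)=c\,g(\beta)$. In the randomized version, by Lemma 1(d), its expectation is
$$\int_0^\beta(c-1)e^x\big(g(x)+g'(x)\big)\,dx=(c-1)e^\beta g(\beta)=c\,g(\beta).$$

The threshold $C^*$ covers the fictitious job, so (1) gives $g(\beta)\le\beta C^*+U(R^*-B_\lambda)$. Also $\lambda M(R^*-B_\lambda)+U(R^*-B_\lambda)=W(R^*-B_\lambda)$. Substituting in (9),
$$E[Z^{ON}]\le(\lambda+c\beta)C^*+c\,W(R^*)\le c\,Z^{OPT}.\qquad\square$$

For $c=2.339$ we have $\lambda<0.5916$ and $c/(c-1)<1.7469$. For $c=2.005$ we have $\lambda<0.6192$ and $c\,\tau(c)<1.3848$. In both cases the sum is less than $c$.

**Corollary 9** *For preemptive MSR on any number of machines there are a deterministic $2.339$-competitive algorithm and a randomized $2.005$-competitive algorithm.*

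### 5.3 Lower bounds

We follow the opening block by a run of unit jobs and then by a geometric sequence of the kind used in [3]. The algorithm is allowed to leave idle time.

**Theorem 10** *For all sufficiently large $m$, no deterministic on-line algorithm for preemptive MSR is $2.182$-competitive, and no randomized one is $1.865$-competitive.*

**Proof.** Suppose that an algorithm is $c$-competitive on $m$ machines, where $c$ is the respective constant. Fix a large $N$, and let $m$ be large compared with $N$. Put $q=m/(m-1)$ and $k=\lfloor\tau(c)m\rfloor$, so that $N\le k<m$. The input consists of the opening block, then $m-N$ jobs $(1,1)$, and then the jobs $(q^i,q^i)$ for $i=1,\dots,k$. We add up the costs of the $m$ prefixes of lengths $k+1,\dots,k+m$.

A prefix of length at most $m$ has optimal cost at most $1$. The prefix of length $m+i$ has total processing time $m+q+\dots+q^i=mq^i$ and longest job $q^i$, so its optimal cost is at most $q^i$. The $m$ optimal costs therefore sum to at most
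$$m-k+\sum_{i=1}^kq^i=mq^k-k.$$

Fix the random choices, and let $C_j$ be the makespan of the algorithm after $j$ jobs. If exactly $i<m$ of the numbers $C_{k+1}\le\dots\le C_{k+m}$ exceed $x$, then only the last $i$ jobs can be running at time $x$. Hence the number of busy machines at time $x$ never exceeds the number of these makespans that are larger than $x$. Integrating over $x$ shows that $\sum_{j=k+1}^{k+m}C_j$ is at least the total accepted processing time.

Each job after the opening block either contributes its processing time to this total, or contributes an equal penalty to the cost of the longest prefix. The penalties for the opening block are paid in all $m$ prefixes. Taking expectations,
$$mY+mq^k-N\le c\,(mq^k-k).$$
As $m\to\infty$ we have $q^k\to c/(c-1)$ and $k/m\to\tau(c)$. Thus $Y\le c-c\,\tau(c)+o(1)$.

For $c=2.182$ we have $c-c\,\tau(c)<0.8445$ and $1/(c-1)>0.846$. For $c=1.865$ we have $c-c\,\tau(c)<0.4322$ and $c\,\tau(c)-1>0.4328$. In both cases Lemma 4 gives a contradiction, once $N$ and then $m$ are large enough. □

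Since $2.005<2.182$, randomized preemptive algorithms are strictly better than deterministic ones for all sufficiently large $m$.

## 6 Open problems

Theorem 5 needs very many machines, and we do not know the optimal randomized ratio for any fixed $m\ge3$. It would also be interesting to know how fast this ratio approaches $1/(1-\Omega)$.

With preemption and large $m$, the deterministic ratio lies between $2.182$ and $2.339$, and the randomized ratio lies between $1.865$ and $2.005$. Our algorithms place the accepted jobs without looking at the penalties already paid. Using this information may help to close the gaps.

## References

[1] K. Baba, E. Bampis, G. Mitropoulos, and A. Pagourtzis. To schedule or not to schedule: A simple learning-augmented algorithm for online scheduling with rejections. arXiv:2612.18804, 2026.

[2] Y. Bartal, S. Leonardi, A. Marchetti-Spaccamela, J. Sgall, and L. Stougie. Multiprocessor scheduling with rejection. *SIAM J. Discrete Math.*, 13(1):64–78, 2000.

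[3] B. Chen, A. van Vliet, and G. J. Woeginger. An optimal algorithm for preemptive on-line scheduling. *Oper. Res. Lett.*, 18:127–131, 1995.

[4] A. N. Elmachtoub and R. Levi. Supply chain management with online customer selection. *Oper. Res.*, 64(2):458–473, 2016.

[5] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical J.*, 45:1563–1581, 1966.

[6] A. R. Karlin, C. Kenyon, and D. Randall. Dynamic TCP acknowledgment and other stories about $e/(e-1)$. *Algorithmica*, 36:209–224, 2003.

[7] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11:542–571, 1994.

[8] R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.*, 6:1–12, 1959.

[9] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *Advances in Neural Information Processing Systems 31*, 2018.

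[10] S. S. Seiden. Online randomized multiprocessor scheduling. *Algorithmica*, 28:173–216, 2000.

[11] S. S. Seiden. Preemptive multiprocessor scheduling with rejection. *Theoret. Comput. Sci.*, 262:437–458, 2001.

[12] Y. Wang and S. C. Wong. Matroid online bipartite matching and vertex cover. arXiv:1606.07863, 2016.
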